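# Minimax Rates for Mixing Online and Offline Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a non-stationary time series in which $K-1$ offline experts are kept from past intervals and $T$ samples arrive in the current one. For convex, $\beta$-smooth, $[0,1]$-valued losses on a domain of radius $R$, Zhao, Cao and Wan bound the excess risk by $\tilde O((R\sqrt\beta+\sqrt{\ln K})/\sqrt T)$. We determine the minimax regret and excess risk up to universal constants, jointly in $T$, $K$, $\beta$, the confidence level, the regularity of the domain, and the distance $\rho$ from the optimum to the nearest offline expert. On a domain containing a ball of radius $r$, adapting an expert costs at most order $\rho\beta^{1/4}/\sqrt{rT}$, and selecting one costs at most order $(\ln K)^{1/4}\sqrt{R/(rT)}$. Both exponents decrease to zero as the boundary becomes smooth. On a Hilbert ball, the minimax regret for bounded convex losses is exactly $T/(1+\sqrt T)$, and a closed-form update attains it.

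## 1 Introduction

When a time series returns to an old regime, a model fitted to that regime may be nearly optimal again. How much can a learner gain by keeping such models, and how much must it pay to choose among them? We answer both questions up to universal constants.

Zhao, Cao and Wan (2025) study this setting through their Mixture of Online and Offline Experts (MOOE). For inputs of norm at most $D$, their Theorem 2 gives regret $\sqrt{T\ln K}+6D\sqrt{\beta T}$. Their main result, Theorem 3, bounds the excess risk with probability $1-\delta$ by

$$
\frac{(6(R+D)\sqrt\beta+2)\sqrt{\log(16/\delta)}+4\log(8/\delta)+\sqrt{\ln K}}{\sqrt T}\tag{1}
$$

plus two further positive terms. Neither bound improves when an offline expert is close to the optimum. Standard tools repair this: warm-started gradient descent combined with exponential weights gives the order

$$
\min\{R\sqrt\beta,\ \rho\sqrt\beta+\sqrt{\ln K}\}/\sqrt T.\tag{2}
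$$

We show that (2) is the minimax rate for thin domains, and that both $\sqrt\beta$ and $\sqrt{\ln K}$ can be improved polynomially on thicker ones. A bounded convex loss can be steep only near the boundary, and a steep gradient always favors moving inward. Our method, the *pooled mixture*, uses this inward gain to pay for steep rounds. On mild rounds it learns from one gradient at the average of the offline experts. Only on steep rounds does it need to compare their individual losses.

We keep the assumptions and the offline experts of MOOE, change the online algorithm, and prove three results.

- **A sharper generalization bound.** Theorem 3 is below (1) for every choice of parameters, has no logarithmic factor in $T$, and adapts to the unknown $\rho$. Theorem 2 is its adversarial counterpart.
- **A matching lower bound.** Theorem 4 shows that the rate is optimal, already for smooth losses of linear predictors.
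- **An exact value on the ball.** Theorem 1 gives the minimax regret for every $T$. The resulting excess risk is at most $(1+\sqrt{2\ln(1/\delta)})/\sqrt T$, with no dependence on $\beta$, $R$, $D$ or $K$.

## 2 Related Work

### 2.1 Learning Theory for Smooth and Bounded Losses

Srebro, Sridharan and Tewari (2010) obtain excess risk $O(\beta R^2/T+R\sqrt{\beta L^*/T})$, where $L^*$ is the optimal risk. For constant $L^*$ this is the first term of (2). For $L^*$ near zero it can be smaller than our bounds, which are worst-case in $L^*$. Lawrence et al. (2026) adapt to an unknown distance to the optimum, at a rate that remains linear in the Lipschitz constant.

For losses that are only bounded, Flaxman, Kalai and McMahan (2005) recover a Lipschitz constant by shrinking the domain. Rakhlin and Sridharan (2015, Section 6.1) use a self-concordant barrier, which gives regret $O(\sqrt{T\log T})$ on a Hilbert ball. This is the closest predecessor of Theorem 1. Feldman (2016) records its statistical consequence and shows that empirical risk minimization can fail in this setting. In deterministic optimization, Renegar (2016) replaces Lipschitz continuity by knowledge of an interior point, and Liu and Grimmer (2023) exploit smoothness of the feasible set.

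### 2.2 Regret Analysis with Prior Knowledge

Regret bounds that scale with the distance from an initialization appear in parameter-free learning (McMahan and Orabona 2014) and meta-learning (Khodak, Balcan and Talwalkar 2019). Abernethy et al. (2008) solve the Lipschitz game on the ball exactly. Our ball update resembles theirs but allows arbitrarily large gradients.

Several of our ingredients are borrowed. The meta expert is Prod with a fixed benchmark weight (Even-Dar et al. 2008; Sani, Neu and Lazaric 2014). Controlling large gradients by comparison with an interior point has a precedent on the simplex in Soft-Bayes (Orseau, Lattimore and Legg 2017). The online-to-batch step follows Cesa-Bianchi, Conconi and Gentile (2004). The lower bound uses hypercube testing, as in Agarwal et al. (2012).

## 3 Problem Statement

The offline intervals supply experts $a_1,\dots,a_{K-1}\in\mathcal W$. They may be trained in any way, including that of MOOE. We take $K\ge3$, repeating an expert if necessary, and write
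$$\rho(u)=\min_k\|u-a_k\|.$$
In round $t\le T$ of the online interval, the learner chooses $w_t\in\mathcal W$ and then observes a loss $f_t$.

**Assumption 1.** $\mathcal W$ is a closed convex subset of a real Hilbert space $\mathcal H$, and $\|w\|\le R$ on $\mathcal W$.

**Assumption 2.** Each $f_t:\mathcal W\to[0,1]$ is convex and $G$-Lipschitz, where $G=\infty$ is allowed.

Zhao et al. take $\beta$-smooth losses $f_t(w)=l(\langle w,X_t\rangle,Y_t)$ and work with the self-bounding estimate $G=2\sqrt\beta$. Their setting is therefore a special case.

**Assumption 3** (for generalization only). The $f_t$ are i.i.d. and independent of the offline experts. We write $L(w)=\mathbb Ef_t(w)$ and let $w^*$ minimize $L$ over $\mathcal W$.

The rates depend on the following description of the domain.

**Definition.** Let $p\in[1,2]$ and $0<r\le R$. The domain is *$(p,r)$-smooth* if $\mathcal W=\{h\le1\}$ for a continuous convex $h:\mathcal H\to[0,\infty)$ that vanishes at some point $c$, and each $x\in\mathcal W$ has a vector $n(x)$ with

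$$
h(x+v)\le h(x)+\langle n(x),v\rangle+(\|v\|/r)^p\qquad\text{for all }v\in\mathcal H.\tag{3}
$$

Every domain containing a ball of radius $r$ is $(1,r)$-smooth: take the gauge about the center of that ball, and $n=0$. The $r$-neighborhood of a closed convex set $C$ is $(2,r)$-smooth: take $h=\operatorname{dist}(\cdot,C)^2/r^2$. For a domain without interior we set $r=0$ and require $G<\infty$. Thus no domain of the original setting is excluded.

We now define an *adaptation cost* $A(\rho)$ and a *selection cost* $S$. If $Gr\le1$, put
$$A(\rho)=G\rho/\sqrt T,\qquad S=\sqrt{\ln K/T}.$$
If $Gr>1$, put $\kappa=R/r$, $\omega=2/p-1$, $M=\min\{(Gr)^p,3GR\}$, and

$$
A(\rho)=\min\left\{\frac{\rho M^{\omega/2}}{r\sqrt T},\ \Big(\frac{\rho^2}{r^2T}\Big)^{\frac p{p+2}}\right\},\qquad
S=\frac{\min\{\sqrt{\ln K},\ \kappa^{p/2}(\ln K)^{(2-p)/4}\}}{\sqrt T},\tag{4}
$$

with $\infty^0=1$. In both cases $S\ge T^{-1/2}$. Also $A(R)\ge T^{-1/2}$ whenever $GR\ge1$. The minimax rate will be
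$$E(\rho)=\min\{1,\ A(R),\ A(\rho)+S\}.$$

## 4 Pooled Mixture of Online and Offline Experts

The learner runs one online expert, with predictions $w_t^0$. For each integer $i\ge1$ with $\varepsilon_i=2^i/\sqrt T\le1$, it also runs a pool of the offline experts at accuracy $\varepsilon_i$, with predictions $w_t^i$. It knows $T$, $G$ and the domain, but not $\rho$.

### 4.1 Meta Expert

Fix $\tau\in(0,1]$ and let $\eta=\min\{1/2,\sqrt{\ln(e/\tau)/T}\}$. Start from $P_1^0=1$ and $P_1^i=\tau2^{-i-1}$ for $i\ge1$. The meta expert predicts and updates by

$$
w_t=\frac{\sum_{i\ge0}P_t^iw_t^i}{\sum_{i\ge0}P_t^i},\qquad
P_{t+1}^i=P_t^i\big(1+\eta(f_t(w_t^0)-f_t(w_t^i))\big).
$$

### 4.2 Offline Experts

Fix an accuracy $\varepsilon\in[T^{-1/2},1]$. If $Gr\le1$, the pool runs projected gradient descent with step $\varepsilon/G^2$ from each $a_k$ and combines the runs by exponential weights.

Now let $Gr>1$. Define
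$$s(x)=1-h(x),\qquad \mathcal W_\varepsilon=\{x:s(x)\ge\varepsilon\},\qquad u^\varepsilon=(1-\varepsilon)u+\varepsilon c.$$
Convexity of $h$ gives $u^\varepsilon\in\mathcal W_\varepsilon$ for $u\in\mathcal W$.

**Surrogate losses.** At $x\in\mathcal W_\varepsilon$, take a subgradient $g$ of $f_t$ and the smallest $\lambda\ge0$ such that

$$
\langle g,y-x\rangle\le1+\lambda(h(y)-1)\qquad\text{for all }y\in\mathcal H.\tag{5}
$$

We call $\lambda$ the *steepness* at $x$. The surrogate is the affine function
$$f_t^x(y)=f_t(x)+\langle g,y-x\rangle+\varepsilon\lambda.$$

**Regularizers.** The function $\varphi(s)=s\ln s-s+1$ decreases from $1$ to $0$ on $[0,1]$. For a center $a$ and a level $N\ge1$, let
$$\psi_{a,N}(x)=\frac{10N^\omega}{\varepsilon r^2}\|x-a\|^2+\frac4\varepsilon\varphi(s(x)).$$
Each expert uses the level $M_\varepsilon=\min\{M,1/\varepsilon\}$. If $\ln K>\kappa^2$, their average uses the level $m=(\ln K/\kappa^2)^{p/2}$. Otherwise we set $m=0$ and $\psi_{0,m}\equiv0$. Put $\nu=4\varepsilon\max\{1,m\}$.

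**Update.** In round $t$, the pool takes three steps.

1. Over probability vectors $\alpha$ and points $x^1,\dots,x^{K-1}\in\mathcal W_\varepsilon$, with $\bar x=\sum_k\alpha_kx^k$, minimize
$$
\Phi_t(\alpha,x)=\sum_k\alpha_k\Big[\frac{\ln((K-1)\alpha_k)}\nu+\psi_{a_k^\varepsilon,M_\varepsilon}(x^k)+\sum_{j<t}F_j^k(x^k)\Big]+\psi_{0,m}(\bar x).
$$
Call the minimizer $(\alpha_t,x_t)$ and predict $\bar x_t$.
2. Observe $f_t$ and its steepness $\lambda_t$ at $\bar x_t$. Set $\theta_t=m/\max\{m,\lambda_t\}$ if $m>0$, and $\theta_t=0$ otherwise.
3. Give expert $k$ the loss $F_t^k=\theta_tf_t^{\bar x_t}+(1-\theta_t)f_t^{x_t^k}$.

Step 1 is a convex program in the variables $(\alpha_k,\alpha_kx^k)$.

### 4.3 Online Expert

The online expert is whichever applicable method below has the smallest regret guarantee.

**(a)** Projected gradient descent with step $R/(G\sqrt T)$, started at the projection of the origin.

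**(b)** If $Gr>1$, the pool with the single center $a_1=0$, with $m=0$ and $\varepsilon=A(R)$. If $A(R)>1$, any fixed prediction is used instead.

**(c)** If $\mathcal W$ is the ball of radius $R$, the following update with $V=\sqrt T$.

Given $0<V\le\sqrt T$, put $j=T/(T+V)$, $y_1=0$ and $Z_1=1+T/V$. In round $t$, set $v_t=y_t/Z_t$, predict $Rv_t$, and take a subgradient $g_t$ there. Then update by

$$
q_t=\frac{Rg_t}{\max\{j^2,\ R(\|g_t\|-\langle g_t,v_t\rangle)\}},\qquad
y_{t+1}=y_t-q_t,\qquad Z_{t+1}=Z_t-\langle q_t,v_t\rangle.\tag{6}
$$

## 5 Theoretical Guarantees

We first analyze one round of the pool, then derive the regret and generalization bounds, and finally show that they are optimal. All proofs are in the appendix.

### 5.1 Parameter Stability

In this subsection $Gr>1$. The first lemma shows that the bonus $\varepsilon\lambda$ in the surrogate is almost free for a shrunken comparator, however large $\lambda$ is.

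**Lemma 1.** *At each $x\in\mathcal W_\varepsilon$, a subgradient and its steepness exist. Moreover, $f_t^x(u^\varepsilon)\le f_t(u)+2\varepsilon$ for every $u\in\mathcal W$.*

The second lemma shows that half of the bonus pays for the movement of the parameters. For $x,x'\in\mathcal W_\varepsilon$, write $s=s(x)$, $s'=s(x')$, and
$$D_N(x',x)=\frac{10N^\omega}{\varepsilon r^2}\|x'-x\|^2+\frac4\varepsilon\Big(s'\ln\frac{s'}s-s'+s\Big)\ge0.$$
We set $D_0\equiv0$.

**Lemma 2.** *Let $g\in\mathcal H$ and $\lambda\ge0$ satisfy (5) at $x\in\mathcal W_\varepsilon$, and let $N\ge1$. If $\lambda\le N$ or $\|g\|\le N^{1/p}/r$, then for every $x'\in\mathcal W_\varepsilon$,*
$$\langle g,x'-x\rangle+D_N(x',x)\ge-\varepsilon\lambda/2.$$

### 5.2 Regret Bound

The regret of a sequence of predictions against $u$ is its total loss minus $\sum_tf_t(u)$. In this subsection the losses may be adversarial. The other half of the bonus pays for reweighting the experts on steep rounds, which gives the next lemma.

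**Lemma 3.** *If $S\le\varepsilon\le1$, the pool has regret at most $31\varepsilon T$ against every $u\in\mathcal W$ with $A(\rho(u))\le\varepsilon$. Online expert (b) has regret at most $31TA(R)$ against every $u\in\mathcal W$.*

On the ball, the game can be solved exactly.

**Theorem 1.** *Let $\mathcal W$ be the ball of radius $R$, let $0<\rho\le R$, and let $V=\rho\sqrt T/R$. For all convex losses with values in $[0,1]$, update (6) has regret at most*
$$\frac{TV}{T+V}$$
*against every $u$ with $\|u\|\le\rho$. If $\dim\mathcal H\ge T$, no randomized algorithm guarantees smaller expected regret. In particular, the minimax regret against the whole ball is then exactly $T/(1+\sqrt T)$. For $\beta$-smooth losses of linear predictors, the lower bound decreases by at most $T/(2\beta R^2)$.*

Let $\Gamma=\min\{GR\sqrt T,\ 31TA(R)\}$. When $\mathcal W$ is the ball, include $T/(1+\sqrt T)$ in this minimum.

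**Theorem 2.** *Under Assumptions 1 and 2, the pooled mixture satisfies, for all $u\in\mathcal W$ simultaneously,*

$$
\sum_{t=1}^T(f_t(w_t)-f_t(u))\le B(u):=\min\Big\{T,\ \Gamma+\tau\sqrt T,\ 63T\big(A(\rho(u))+S\big)+2\sqrt{T\ln(e/\tau)}\Big\}.
$$

*If $\tau=1$ and $GR\ge1$, then $B(u)\le65\,T\,E(\rho(u))$.*

### 5.3 Generalization Error Bound

**Theorem 3.** *Under Assumptions 1–3, the average $\bar w=\frac1T\sum_tw_t$ satisfies, with probability at least $1-\delta$,*
$$L(\bar w)-L(w^*)\le\frac{B(w^*)}T+\sqrt{\frac{2\ln(1/\delta)}T}.$$
*If $\tau=1$ and $GR\ge1$, the right side is at most*
$$65\,E(\rho(w^*))+\sqrt{2\ln(1/\delta)/T}.$$
*On the ball with $\tau=1/(2\sqrt T)$, it is at most $(1+\sqrt{2\ln(1/\delta)})/\sqrt T$.*

With $G=2\sqrt\beta$, the bound never exceeds $(2R\sqrt\beta+1+\sqrt{2\ln(1/\delta)})/\sqrt T$, which is smaller than (1). The table compares it with the stronger benchmark (2). Its entries are upper bounds up to constants, and the last two rows assume $Gr>1$.

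| | $\sqrt T\times$ adaptation cost | $\sqrt T\times$ selection cost |
|---|---|---|
| Benchmark (2) | $\rho\beta^{1/2}$ | $(\ln K)^{1/2}$ |
| Domain containing a ball of radius $r$ | $\rho\beta^{1/4}/\sqrt r$ | $\sqrt{R/r}\,(\ln K)^{1/4}$ |
| $(2,r)$-smooth domain | $\rho/r$ | $\min\{(\ln K)^{1/2},R/r\}$ |

### 5.4 Lower Bound

**Theorem 4.** *There is a universal $c_0>0$ with the following property. Let $p\in[1,2]$, $0<r\le R/8$, $\beta R^2\ge4$, $G=2\sqrt\beta$, $K\ge3$, $0\le\rho\le R$, $T\ge1$ and $0<\delta\le1/8$. Then there are a finite-dimensional $(p,r)$-smooth domain satisfying Assumption 1 and $K-1$ offline experts for which the following holds.*

*For every learning rule with output $\hat w\in\mathcal W$, some distribution has a risk minimizer $w^*$ with $\rho(w^*)\le\rho$ and satisfies*
$$L(\hat w)-L(w^*)\ge c_0\min\Big\{1,\ E(\rho)+\sqrt{\ln(1/\delta)/T}\Big\}$$
*with probability at least $\delta$. Its losses have the form $l(\langle w,X\rangle,Y)$, satisfy Assumption 2, and are nonnegative, convex and $\beta$-smooth on the whole space.*

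Apply this with $\delta=1/8$ to the average of the predictions of any online algorithm. By convexity, its expected regret against $w^*$ is at least $c_0TE(\rho)/8$. Hence Theorems 2 and 3 are both minimax optimal up to universal constants in this range.

## 6 Conclusion

For mixtures of online and offline experts, the minimax excess risk is the smaller of the cost of learning from scratch and the cost of selecting and adapting an old expert, plus a confidence term. We have determined each of these costs, and the exact regret on a Hilbert ball.

The general lower bound is a worst case over $(p,r)$-smooth domains, so a particular domain may be easier. The general algorithm solves $O(\log T)$ convex programs per round and is more expensive than MOOE, whereas update (6) costs one gradient step. We leave open the joint dependence on these parameters and a small optimal risk.

## Appendix: Proofs

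We use the following standard facts (Zinkevich 2003; Cesa-Bianchi and Lugosi 2006; Tsybakov 2009).

- Projected gradient descent with constant step $\gamma$, on convex $G$-Lipschitz losses, has regret at most $\|u-w_1\|^2/(2\gamma)+\gamma G^2T/2$.
- Tuned exponential weights over $n$ experts, on convex $[0,1]$-valued losses, has regret at most $\sqrt{(T/2)\ln n}$ against each expert.
- (Azuma–Hoeffding.) A sum of $T$ martingale differences, each confined to a predictable interval of length $2$, exceeds $\sqrt{2T\ln(1/\delta)}$ with probability at most $\delta$.
- (Pinsker; Bretagnolle–Huber.) We have $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$, and $P(\Omega)+Q(\Omega^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $\Omega$.

### Proof of Lemma 1

Since $h$ is continuous, $x$ is interior to $\mathcal W$. The bounded convex function $f_t$ is therefore continuous and subdifferentiable at $x$. Every subgradient satisfies $\|g\|\le G$ and
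$$\langle g,y-x\rangle\le f_t(y)-f_t(x)\le1\quad\text{whenever }h(y)\le1.$$
The point $c$ satisfies this single convex constraint strictly. The Lagrange multiplier theorem thus gives a $\lambda\ge0$ satisfying (5). The set of such $\lambda$ is closed, so it has a smallest element.

Taking $y=c$ in (5) gives

$$
\lambda+\langle g,c-x\rangle\le1.\tag{7}
$$

Consequently,

$$
\begin{aligned}
f_t^x(u^\varepsilon)&=f_t(x)+(1-\varepsilon)\langle g,u-x\rangle+\varepsilon(\lambda+\langle g,c-x\rangle)\\
&\le\varepsilon f_t(x)+(1-\varepsilon)f_t(u)+\varepsilon\le f_t(u)+2\varepsilon.\qquad\blacksquare
\end{aligned}
$$

### Proof of Lemma 2

Put $\Delta=x'-x$. If $\lambda=0$, then (5) forces $g=0$ and the claim holds. If $\lambda>N$, then $\|g\|\le N^{1/p}/r$, so
$$\|g\|\|\Delta\|-\frac{10N^\omega}{\varepsilon r^2}\|\Delta\|^2\le\frac{\varepsilon r^2\|g\|^2}{40N^\omega}\le\frac{\varepsilon N}{40}\le\frac{\varepsilon\lambda}2.$$

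It remains to treat $0<\lambda\le N$. Taking $y=x$ in (5) gives $\lambda s\le1$, and hence $\varepsilon\lambda\le1$.

Write $g=\lambda n(x)+\tilde g$. By (3) and (5), $\langle\tilde g,v\rangle\le1+\lambda(\|v\|/r)^p$ for all $v$. Choosing $v$ parallel to $\tilde g$ with length $r\lambda^{-1/p}$ gives $\|\tilde g\|\le2\lambda^{1/p}/r$. Also, (3) gives $-\langle n(x),\Delta\rangle\le s'-s+(\|\Delta\|/r)^p$. With $\xi=\lambda^{1/p}\|\Delta\|/r$, it follows that

$$
-\langle g,\Delta\rangle\le\lambda(s'-s)+\xi^p+2\xi\le\lambda(s'-s)+3\xi+\xi^2.\tag{8}
$$

Since $2/p=1+\omega$, $\lambda\le N$ and $\varepsilon\lambda\le1$, the quadratic part of $D_N$ satisfies

$$
\frac{10N^\omega}{\varepsilon r^2}\|\Delta\|^2\ge\frac{10\xi^2}{\varepsilon\lambda}\ge\xi^2+\frac{9\xi^2}{\varepsilon\lambda}\ge\xi^2+3\xi-\frac{\varepsilon\lambda}4.\tag{9}
$$

For the entropic part, maximize over $s'>0$ and use $e^z-1-z\le z^2$ on $[0,1]$:

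$$
\lambda(s'-s)-\frac4\varepsilon\Big(s'\ln\frac{s'}s-s'+s\Big)\le\frac{4s}\varepsilon\Big(e^{\varepsilon\lambda/4}-1-\frac{\varepsilon\lambda}4\Big)\le\frac{\varepsilon s\lambda^2}4\le\frac{\varepsilon\lambda}4.\tag{10}
$$

Combining (8), (9) and (10) proves the lemma. $\blacksquare$

### Proof of Lemma 3

If $Gr\le1$, the run started at the expert nearest to $u$ has regret at most $G^2\rho(u)^2/(2\varepsilon)+\varepsilon T/2\le\varepsilon T$. Exponential weights adds at most $TS\le\varepsilon T$. Assume from now on that $Gr>1$.

**Step 1: growth of the objective.** The set $\mathcal W_\varepsilon$ is weakly sequentially compact. On it, the regularizers and surrogates are bounded, convex and continuous, hence weakly lower semicontinuous. So $\Phi_t$ has a minimizer $(\alpha,x)$.

All its weights are positive. Otherwise, moving $\alpha$ a fraction $z$ toward the uniform vector would decrease the entropy term by order $z\ln(1/z)$, while increasing the other terms, which are convex in $\alpha$, by only $O(z)$.

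We claim that every feasible $(\alpha',x')$ satisfies

$$
\Phi_t(\alpha',x')-\Phi_t(\alpha,x)\ge\frac{\mathrm{KL}(\alpha'\|\alpha)}\nu+\sum_k\alpha_k'D_{M_\varepsilon}(x'^k,x^k)+D_m(\bar x',\bar x).\tag{11}
$$

Because $s(\cdot)$ is concave and $\varphi$ is nonincreasing, a first-order expansion gives, for $y,y'\in\mathcal W_\varepsilon$ and $z\downarrow0$,

$$
\psi_{a,N}((1-z)y+zy')\le(1-z)\psi_{a,N}(y)+z\psi_{a,N}(y')-zD_N(y',y)+o(z).\tag{12}
$$

Consider the feasible path
$$\alpha(z)=(1-z)\alpha+z\alpha',\qquad x^k(z)=\frac{(1-z)\alpha_kx^k+z\alpha_k'x'^k}{\alpha_k(z)}.$$
Along it, the average $\bar x(z)$ and the weighted surrogate terms are affine in $z$. Apply (12) to the average with fraction $z$, and to expert $k$ with fraction $z\alpha_k'/\alpha_k(z)$. The entropy term equals its linear interpolation minus $z\,\mathrm{KL}(\alpha'\|\alpha)/\nu$, up to $o(z)$. Writing $\mathcal D$ for the right side of (11), we obtain
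$$\Phi_t(\alpha,x)\le\Phi_t(\alpha(z),x(z))\le(1-z)\Phi_t(\alpha,x)+z\Phi_t(\alpha',x')-z\mathcal D+o(z).$$
Letting $z\downarrow0$ proves (11).

**Step 2: one round.** Let $(\alpha',x')$ minimize $\Phi_{t+1}$, and drop the index $t$ from $f_t$, $\theta_t$ and $\lambda_t$. By (11) and the nonnegativity of the divergences,

$$
\begin{aligned}
\min\Phi_{t+1}-\min\Phi_t\ge{}&\theta f^{\bar x}(\bar x')+D_m(\bar x',\bar x)\\
&+(1-\theta)\Big[\sum_k\alpha_k'\big(f^{x^k}(x'^k)+D_{M_\varepsilon}(x'^k,x^k)\big)+\frac{\mathrm{KL}(\alpha'\|\alpha)}\nu\Big].
\end{aligned}\tag{13}
$$

Let $g$ be the subgradient at $\bar x$. The pair $(\theta g,\theta\lambda)$ satisfies (5), and $\theta\lambda\le m$. By Lemma 2, the first line on the right of (13) is at least $\theta f(\bar x)+\varepsilon\theta\lambda/2$. This also holds for $m=0$, where both quantities vanish.

The steepness at $x^k$ is at most $1/\varepsilon$, by (5) with $y=x^k$. It is at most $1+2GR\le3GR$, by (7). If it exceeds $M_\varepsilon$, we must therefore have $M_\varepsilon=(Gr)^p$, and the subgradient has norm at most $G=M_\varepsilon^{1/p}/r$. So Lemma 2 always applies and gives
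$$f^{x^k}(x'^k)+D_{M_\varepsilon}(x'^k,x^k)\ge f(x^k).$$
By Pinsker's inequality, the bound $\sqrt{\mathrm{KL}/2}\le\mathrm{KL}/\nu+\nu/8$, and convexity, the bracket in (13) is at least
$$\sum_k\alpha_kf(x^k)-\nu/8\ge f(\bar x)-\nu/8.$$
Hence

$$
\min\Phi_{t+1}-\min\Phi_t\ge f(\bar x)+\frac{\varepsilon\theta\lambda}2-(1-\theta)\frac\nu8\ge f(\bar x)-\frac\varepsilon2.\tag{14}
$$

The last inequality is immediate if $\theta=1$. If $m=0$, it holds because $\nu/8=\varepsilon/2$. If $m>0$ and $\theta<1$, it holds because $\varepsilon\theta\lambda/2=\varepsilon m/2=\nu/8$.

**Step 3: the comparator.** Sum (14) over $t$ and use $\min\Phi_1\ge0$. Bound $\min\Phi_{T+1}$ by putting all the weight on the expert $k$ nearest to $u$, with $x^k=u^\varepsilon$. By Lemma 1, the regret is at most

$$
\frac52\varepsilon T+\frac{\ln(K-1)}\nu+\frac{10M_\varepsilon^\omega\rho(u)^2}{\varepsilon r^2}+\mathbf 1_{m>0}\frac{10m^\omega\kappa^2}\varepsilon+\frac8\varepsilon.\tag{15}
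$$

We bound the last four terms in turn.

- By (4), $S^2T=\ln K/\max\{1,m\}$. So the second term is at most $\varepsilon T/4$.
- Whichever term attains the minimum in $A(\rho(u))\le\varepsilon$, we get $M_\varepsilon^\omega\rho(u)^2\le r^2\varepsilon^2T$. So the third term is at most $10\varepsilon T$.
- If $m>0$, then $m^\omega\kappa^2=\ln K/m=S^2T$. So the fourth term is at most $10\varepsilon T$.
- Since $\varepsilon\ge T^{-1/2}$, the fifth term is at most $8\varepsilon T$.

The total is below $31\varepsilon T$.

The argument did not use $a_k\in\mathcal W$, so it also covers online expert (b). There the second and fourth terms of (15) vanish, $\|u-a_1\|\le R$, and $\varepsilon=A(R)\ge T^{-1/2}$. If $A(R)>1$, the trivial regret bound $T$ suffices. $\blacksquare$

### Proof of Theorem 1

**Step 1: an invariant.** Let $Q_t=(Z_t-1)^2-\|y_t\|^2$. We show by induction that, for $t\le T+1$,

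$$
Z_t\ge1\qquad\text{and}\qquad Q_t\ge T^2/V^2-(t-1)\ge0.\tag{16}
$$

This holds for $t=1$. It implies $Z_t\ge1+\|y_t\|$, so $\|v_t\|<1$ and the subgradient $g_t$ exists.

Assume (16) for some $t\le T$, and put $z=\langle q_t,v_t\rangle$. By (6), $\|q_t\|\le1+z$. Thus $z\le(1+z)\|v_t\|$, which gives
$$z\le\frac{\|v_t\|}{1-\|v_t\|}=\frac{\|y_t\|}{Z_t-\|y_t\|}\le\|y_t\|\le Z_t-1.$$
So $Z_{t+1}\ge1$. Using $\langle q_t,y_t\rangle=Z_tz$, we also get
$$Q_{t+1}=Q_t+2z+z^2-\|q_t\|^2=Q_t-1+(1+z)^2-\|q_t\|^2\ge Q_t-1.$$
This completes the induction.

**Step 2: linear regret.** Let $\varrho=\rho/R$, so that $T/V=\sqrt T/\varrho$. By the Cauchy–Schwarz inequality and (16),
$$Z_{T+1}-1=\sqrt{\|y_{T+1}\|^2+Q_{T+1}}\ge\varrho\|y_{T+1}\|+\sqrt{(1-\varrho^2)Q_{T+1}}\ge\varrho\|y_{T+1}\|+(1-\varrho^2)\frac{\sqrt T}\varrho.$$
For $\|u\|\le\rho$, it follows that

$$
\sum_t\langle q_t,v_t-u/R\rangle=Z_1-Z_{T+1}+\langle y_{T+1},u/R\rangle\le\varrho\sqrt T=V.\tag{17}
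$$

**Step 3: true regret.** Write $w=Rv_t$ and
$$b=R\|g_t\|-\langle g_t,w\rangle=\sup_{x\in\mathcal W}\langle g_t,x-w\rangle\le1-f_t(w).$$
The difference $f_t(w)-f_t(u)$ is at most $\langle g_t,w-u\rangle$, and it is also at most $1-b$.

If $b\le j^2$, the first bound equals $j^2\langle q_t,v_t-u/R\rangle$. If $b>j^2$, average the two bounds with weights $j^2/b$ and $1-j^2/b$, and note that
$$(1-j^2/b)(1-b)=1+j^2-b-j^2/b\le(1-j)^2.$$
In both cases,
$$f_t(w)-f_t(u)\le j^2\langle q_t,v_t-u/R\rangle+(1-j)^2.$$
By (17), the regret is at most $j^2V+T(1-j)^2=TV/(T+V)$.

**Step 4: lower bound.** Take orthonormal $e_1,\dots,e_T$ and independent uniform signs $\sigma_t$. The losses
$$f_t(w)=\frac{|\langle w,e_t\rangle/R-\sigma_tV/T|}{1+V/T}$$
are convex with values in $[0,1]$ on the ball. They all vanish at $u=(RV/T)\sum_t\sigma_te_t$, which has norm $\rho$. The prediction in round $t$ is independent of $\sigma_t$, so its expected loss is at least $V/(T+V)$. Some fixed sign sequence therefore forces expected regret at least $TV/(T+V)$.

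For smooth losses, let $\gamma=1/(\beta R^2)$. Replace $|s|$ by the function equal to $s^2/(2\gamma)$ for $|s|\le\gamma$ and to $|s|-\gamma/2$ elsewhere. The new losses are $\beta$-smooth, remain in $[0,1]$, still vanish at $u$, and are smaller by at most $\gamma/2$. $\blacksquare$

### Proof of Theorem 2

Let $\Pi_t=\sum_{i\ge0}P_t^i$, so that $\ln\Pi_1\le\tau/2$. By convexity of $f_t$,
$$\Pi_{t+1}/\Pi_t\le1+\eta(f_t(w_t^0)-f_t(w_t)).$$
Taking logarithms and summing gives, for each $i\ge0$,

$$
\eta\sum_t(f_t(w_t)-f_t(w_t^0))\le\tau/2-\ln P_{T+1}^i.\tag{18}
$$

Since $P_{T+1}^0=1$, the regret to the online expert is at most $\tau/(2\eta)\le\tau\sqrt T$. That expert has regret at most $\Gamma$, by the gradient descent bound, Lemma 3 and Theorem 1. This gives the bound $\Gamma+\tau\sqrt T$. The bound $T$ is trivial.

Now let $i\ge1$ and $J=\ln(e/\tau)$. We claim that

$$
\sum_t(f_t(w_t)-f_t(w_t^i))\le2\sqrt{TJ}+i\sqrt T.\tag{19}
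$$

If $T\le4J$, this follows from the bound $T$. Otherwise $\eta=\sqrt{J/T}$. Use $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$, in (18). The left side of (19) is then at most
$$\frac{\tau/2+\ln(1/\tau)+(i+1)\ln2}\eta+\eta T\le\frac{J+i}\eta+\eta T,$$
which proves (19).

Put $\epsilon=A(\rho(u))+S\ge T^{-1/2}$. If $\epsilon>1/2$, the third bound in $B(u)$ exceeds $T$. Otherwise some pool has $\epsilon\le\varepsilon_i\le2\epsilon$. Since $i\sqrt T\le T\varepsilon_i/2$, Lemma 3 and (19) bound the regret by
$$31.5\,T\varepsilon_i+2\sqrt{TJ}\le63\,T\epsilon+2\sqrt{TJ}.$$
The final assertion follows from $S\ge T^{-1/2}$ and $A(R)\ge T^{-1/2}$. $\blacksquare$

### Proof of Theorem 3

Condition on the offline experts. The variables
$$L(w_t)-L(w^*)-\big(f_t(w_t)-f_t(w^*)\big)$$
are martingale differences, each confined to a predictable interval of length $2$. By Azuma–Hoeffding and Theorem 2, with probability at least $1-\delta$,
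$$\sum_t(L(w_t)-L(w^*))\le B(w^*)+\sqrt{2T\ln(1/\delta)}.$$
Convexity of $L$ gives the first claim, and Theorem 2 then gives the second. The third follows from $T/(1+\sqrt T)+1/2\le\sqrt T$. $\blacksquare$

### Proof of Theorem 4

The symbols $\gtrsim$, $\lesssim$ and $\asymp$ hide universal constants. Note that $GR\ge4$. We use one family of hard instances, constructed in the next subsection.

**Lemma 4.** *Let $1\le\mu\le GR/4$ and $b=\max\{4r\mu^{-1/p},2/G\}$, and let $d\ge1$ be an integer with $2b\sqrt d\le R$. There are a domain and $2^d$ distributions of the kind required in Theorem 4, whose risks have minimizers $w_\sigma^*$ within distance $2b\sqrt d$ of a common point $a\in\mathcal W$. For every learning rule, one of these distributions gives excess risk*
$$\gtrsim\min\{1/\mu,\ \sqrt{d/(\mu T)}\}$$
*with probability at least $1/8$. For $\mu=d=1$, the distributions can instead be chosen to give excess risk $\gtrsim\min\{1,\sqrt{\ln(1/\delta)/T}\}$ with probability at least $\delta$.*

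We always have $b\le R/2$, so $d=1$ is admissible.

We first record a calculation for $Gr>1$. For $0<\rho'\le R$, let $m_{\rho'}=\min\{M,(r^2T/\rho'^2)^{p/(p+2)}\}$. By (4),
$$A(\rho')=\frac{\rho'm_{\rho'}^{\omega/2}}{r\sqrt T}\le\frac1{m_{\rho'}}.$$
Given $0<m'\le m_{\rho'}$, choose $\mu=\max\{1,m'/12\}$. Then $\mu\le GR/4$ and $\mu\le(Gr)^p$, so $b=4r\mu^{-1/p}$. Also $1/\mu\ge\min\{1,A(\rho')\}$. Therefore any admissible $d\gtrsim\rho'^2/b^2$ yields excess risk

$$
\gtrsim\min\Big\{\frac1\mu,\ \frac{\rho'\mu^{\omega/2}}{r\sqrt T}\Big\}\gtrsim\min\Big\{1,\ \frac{\rho'(m')^{\omega/2}}{r\sqrt T}\Big\}.\tag{20}
$$

**Selection.** Take $d=\min\{\lfloor\log_2(K-1)\rfloor,\lfloor R^2/(4b^2)\rfloor\}$, and let the offline experts include all $2^d$ minimizers. We claim a lower bound of order $\min\{1,A(R),S\}$, a quantity that is at least $T^{-1/2}$.

If $Gr\le1$ or $\ln K\le(R/r)^2$, choose $\mu=1$. Then $d\asymp\min\{\ln K,(R/r)^2,G^2R^2\}$, and the claim follows from Lemma 4.

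Otherwise let $m=(\ln K/\kappa^2)^{p/2}>1$, and use (20) with $\rho'=R$ and $m'=\min\{m,m_R\}$. This is allowed because $R^2/b^2\le\kappa^2m^{2/p}=\ln K$, so $d\gtrsim R^2/b^2$. Since $\kappa m^{\omega/2}/\sqrt T=S$, the right side of (20) equals $\min\{1,A(R),S\}$.

**Adaptation.** Let $\rho>0$. If $Gr\le1$, choose $\mu=1$, so that $b\le4/G$. If $Gr>1$, choose $\mu=\max\{1,m_\rho/12\}$.

If $\rho\ge2b$, take $d=\lfloor\rho^2/(4b^2)\rfloor$ and place every offline expert at $a$. Lemma 4 in the first case, and (20) in the second, give a lower bound of order $\min\{1,A(\rho)\}$. If $\rho<2b$, then $A(\rho)\lesssim T^{-1/2}$ in both cases, and the selection bound already covers this term.

**Confidence.** Use the last part of Lemma 4, with its two minimizers as offline experts.

The rate in Theorem 4 is at most a constant times the largest of these three lower bounds. Choosing the corresponding instance proves the theorem. $\blacksquare$

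### Proof of Lemma 4

**The domain.** Write $w=(z,v)\in\mathbb R\times\mathbb R^d$. Let $C=[-b,b]^d$ and
$$h(z,v)=|2z/R|^p+\big(\operatorname{dist}(v,C)/(4r)\big)^p,\qquad\mathcal W=\{h\le1\}.$$
This $h$ is continuous and convex, and it vanishes at the origin. Since $4r\le R/2$ and $p\le2$, every point of $\mathcal W$ is within $R/2$ of $\{0\}\times C$. As $b\sqrt d\le R/2$, Assumption 1 holds.

For vectors $x,y$, concavity of $t^{p/2}$ and the parallelogram law give
$$\|x+y\|^p+\|x-y\|^p\le2(\|x\|^2+\|y\|^2)^{p/2}\le2\|x\|^p+2\|y\|^p.$$
If $n$ is a subgradient of $\|\cdot\|^p$ at $x$, it follows that $\|x+y\|^p\le\|x\|^p+\langle n,y\rangle+2\|y\|^p$. Apply this with $x=z$, and with $x$ equal to $v$ minus its projection on $C$. For an increment $y$, the total remainder in $h$ is at most $4\|y\|^p/(4r)^p\le(\|y\|/r)^p$. This proves (3).

For $w\in\mathcal W$, put $\zeta=1-2z/R\in[0,2]$ and $t=\operatorname{dist}(v,C)/b$. Since $b\ge4r\mu^{-1/p}$,
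$$t^p\le\mu(1-|1-\zeta|^p)\le p\mu\zeta.$$
Young's inequality gives $t\le t^p/p+1-1/p\le\mu\zeta+1/2$. Hence

$$
|v_i|/b\le3/2+\mu\zeta\qquad\text{for every }i.\tag{21}
$$

**The losses.** Let $H(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. This function is convex, $1$-smooth and $1$-Lipschitz, and $H(s)\ge s-1/2$ everywhere. Define
$$\ell_0(w)=\tfrac14H(1+\zeta),\qquad\ell_{i,\pm}(w)=\tfrac14H(2-\mu\zeta\mp v_i/b).$$
By (21), these losses lie in $[0,3/4]$ on $\mathcal W$. Each has the form $\frac14H(\langle w,X\rangle+Y)$ with
$$\|X\|^2\le4\mu^2/R^2+1/b^2\le G^2/2=2\beta.$$
So each is $\beta$-smooth and $G$-Lipschitz on the whole space.

Fix $q=1/(3\mu)$ and $\gamma\in(0,1/2]$. For $\sigma\in\{\pm1\}^d$, draw $\ell_0$ with probability $1-q$, and $\ell_{i,\pm}$ with probability $q(1\pm\gamma\sigma_i)/(2d)$. Let $L_\sigma$ be the risk. Then
$$4L_\sigma(w)\ge(1-q)\Big(\frac12+\zeta\Big)+q\Big(\frac32-\mu\zeta-\frac\gamma d\sum_i\frac{\sigma_iv_i}b\Big),$$
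with equality at $u_\sigma=(R/2,b\sigma)\in\mathcal W$.

Let $\tilde v_i$ be $v_i/b$ clipped to $[-3/2,3/2]$, and let $U=\frac1d\sum_i\sigma_i\tilde v_i$. By (21), clipping changes each coordinate by at most $\mu\zeta$. Since $1-q-q\mu-q\gamma\mu\ge1/6$, we obtain

$$
4\big(L_\sigma(w)-L_\sigma(u_\sigma)\big)\ge\zeta/6+q\gamma(1-U).\tag{22}
$$

**The minimizers.** Sign changes of $v$ preserve $\mathcal W$ and map each problem to the one with $\sigma=(1,\dots,1)$. That problem is invariant under permutations of the coordinates of $v$. Averaging a minimizer over permutations therefore gives minimizers $w_\sigma^*=(z^*,t^*\sigma)$, with $z^*$ and $t^*$ independent of $\sigma$.

At $w_\sigma^*$, the left side of (22) is nonpositive and $U\le3/2$. So $\mu\zeta\le3\mu q\gamma\le1/2$, and (21) gives $|t^*|\le2b$. Thus every $w_\sigma^*$ is within $2b\sqrt d$ of $a=(z^*,0)\in\mathcal W$.

**Testing.** Flipping one coordinate of $\sigma$ changes the law of the $T$ samples by
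$$\mathrm{KL}=\frac{Tq}d\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3Tq\gamma^2}d.$$
Choose $\gamma=\min\{1/2,\sqrt{d/(54Tq)}\}$. By Pinsker's inequality, neighboring laws are within $1/6$ in total variation.

Draw $\sigma$ uniformly and evaluate $U$ at the learner's output. Pairing neighbors gives $\mathbb E[\sigma_i\tilde v_i]\le\frac32\cdot\frac16$, so $\mathbb EU\le1/4$. Markov's inequality for $U+3/2\ge0$ gives $\Pr(U\ge1/2)\le7/8$. By (22), some $\sigma$ therefore gives excess risk at least
$$q\gamma/8\gtrsim\min\{1/\mu,\ \sqrt{d/(\mu T)}\}$$
with probability at least $1/8$.

For $\mu=d=1$, choose instead $\gamma=\min\{1/2,\sqrt{\ln(1/(4\delta))/T}\}$. Then $\mathrm{KL}\le\ln(1/(4\delta))$. By the Bretagnolle–Huber inequality, one of the two signs has $\Pr(U\le0)\ge\delta$. On this event, (22) gives excess risk at least $\gamma/12$. Since $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ for $\delta\le1/8$, the last claim follows. $\blacksquare$
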